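\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\prox}{prox}
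\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{The Price of Accurate Inner Maximization\\ in Convex-Concave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth convex-concave minimax problems are often solved by regularizing the inner maximization, solving it accurately, and passing the resulting gradient to an outer method. Xu and Ying recently analyzed such a method for problems with functional constraints. It reaches an $\eps$-KKT point with $\tO(\eps^{-1})$ primal and $\tO(\eps^{-3/2})$ dual gradients, and they asked whether the second count can be lowered. We determine how far this approach can go. Suppose that the inner problem carries a quadratic regularizer of weight $\eps/4$, and that primal gradients are taken only where it is solved to within $\delta$. Counting only calls to the coupling function, we prove that the dimension-free complexity is, up to logarithmic factors,
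\[
\eps^{-1}+\eps^{-1/2}\min\{\delta^{-1/3},\eps^{-1}\}.
\]
The lower bound holds for randomized algorithms with bounded queries and allows arbitrary inner solvers and warm starts. It implies that the method of Xu and Ying needs $\Omega(\eps^{-3/2})$ dual gradients. The matching algorithm extrapolates primal gradients from near-optimal responses. It attains the unrestricted optimal order $\tO(\eps^{-1})$ as soon as $\delta\ge\eps^{3/2}$.
\end{abstract}

\section{Introduction}
A minimax problem can be treated as the minimization of its primal function. By Danskin's theorem, an accurate solution of a strongly concave inner problem gives an accurate gradient of that function, and the tools of minimization then apply. The usual bound on the total work is the product of the outer and the inner iteration counts. Consecutive inner problems are close to each other, however, so it is not evident that this product must be paid.

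We study this question for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\RR^n}\max_{y\in\RR^m}\ F(x,y)-h(y)+g(x),\quad\text{s.t.}\quad c(x)\le0,\quad p(y)\le0,
\end{equation}
where $F$ is smooth and convex-concave, $g$ and $h$ are convex with compact domains, and $c$ and $p$ have smooth convex components. Xu and Ying \cite{XY} subtract a quadratic of weight $\Theta(\eps)$ from the inner objective and run a proximal augmented Lagrangian method on the resulting primal function. They obtain an $\eps$-KKT point with $\tO(\eps^{-1})$ evaluations of $\nabla_xF$ and $\tO(\eps^{-3/2})$ evaluations of $\nabla_yF$. They leave open whether the exponent $3/2$ can be reduced to $1$.

If only gradients of $F$ are counted and the algorithm is unrestricted, mirror-prox already finds a primal $\eps$-optimal point with $\cO(\eps^{-1})$ of them \cite{Nem04}. It does so by evaluating $\nabla_xF$ at points where the inner problem is unsolved. We ask what remains possible when $\nabla_xF$ is evaluated only at $\delta$-optimal solutions of the inner problem.

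\subsection{Motivating Settings}
This requirement arises in two ways.

\subsubsection{Methods Based on the Primal Function}
Smoothing methods with an iterative inner solver \cite{DGN,XY} and multistep descent-ascent methods \cite{Nouiehed} impose it by design. One may try to speed them up by warm starts, by predicting the next maximizer, or by reusing old dual gradients. A lower bound under this requirement limits all such modifications at once.

\subsubsection{Stackelberg Models}
In a leader-follower game \cite{GG}, the leader may observe its marginal cost only after the follower has settled on a nearly optimal response. Then $\delta$ is the loss that the follower tolerates, and the dual gradients are the follower's work.

\subsection{Related Work}
We know of no earlier lower bound on the total inner work in terms of the inner accuracy. The closest results, and the ideas that we borrow, are as follows.

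\subsubsection{Minimax Problems}
The order $\eps^{-1}$ is optimal for unrestricted methods \cite{OX}. Under $\mu_F$-strong concavity it improves to $\tO((\mu_F\eps)^{-1/2})$ \cite{LJJ}. Separate counts of the two partial gradients are studied in \cite{LRS}. The recent paper \cite{Pod} settles the strongly convex-strongly concave case with block smoothness constants. Its lower bound, like ours, needs a nonbilinear coupling, but its additional term never dominates when the block constants are equal. Lower bounds of product form for nonconvex-strongly-concave problems \cite{LTZJ,ZYGKH} place a dual chain between consecutive primal coordinates, so that all information must pass through it. Mirror-prox rules out such an obstruction here. Our dual chains carry no information about the primal solution, and only the accuracy requirement forces an algorithm to traverse them. We handle randomized algorithms by the random rotation technique of \cite{WS,CDHS}.

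\subsubsection{Minimization with Inexact or Local Oracles}
Devolder, Glineur and Nesterov \cite{DGN} show that errors must accumulate in accelerated methods that use a general inexact oracle. They count oracle calls, and do not bound from below the work of answering a sequence of related calls. Fomin and Gasnikov \cite{FG} show that accurate inner solves can be avoided when one block has low dimension. Carmon et al.\ \cite{ball} prove that about $r^{-2/3}$ minimizations over balls of radius $r$ are necessary and sufficient for convex minimization. Our factor $\delta^{-1/3}$ is their bound at $r=\sqrt\delta$, and our thresholds are scaled as in their hard instance. Our algorithm also uses accelerated and contracting proximal steps \cite{Guler,DN}, optimistic steps \cite{RS}, and dyadic partial sums, a device used in \cite{DNPR} to keep noise from accumulating.

\subsection{Contributions}
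We normalize the smoothness constant and the radii of the domains to one, and regularize the inner problem with weight $\eps/4$. We count only calls to $F$, made in a bounded region. If every primal gradient is taken at a $\delta$-optimal response, we prove that the dimension-free complexity of finding an $\eps$-KKT point or a primal $\eps$-optimal point is, up to logarithmic factors,
\begin{equation}\label{eq:main}
\begin{cases}
\eps^{-1}, & \eps^{3/2}\le\delta\le1,\\
\eps^{-1/2}\delta^{-1/3}, & \eps^{3}\le\delta\le\eps^{3/2},\\
\eps^{-3/2}, & 0<\delta\le\eps^{3}.
\end{cases}
\end{equation}
\emph{First}, we prove the lower bound for randomized algorithms (Corollary~\ref{cor:lower}). In the last two ranges it bounds the dual gradients alone, and it survives a small multiple of $\min\{\delta^{-1/3},\eps^{-1}\}$ inaccurate primal gradients. It therefore applies to the method of \cite{XY}, whose exponent $3/2$ no inner solver can improve. \emph{Second}, for $\mu_F$-strongly concave problems with $\eps\le\mu_F$ and $\delta\le\mu_F\eps^2$, the same construction forces $\Omega(\mu_F^{-1}\eps^{-1/2})$ dual gradients. This exceeds the unrestricted complexity by the full inner cost $\mu_F^{-1/2}$. \emph{Third}, we give a deterministic algorithm that attains \eqref{eq:main} with $\tO(\eps^{-1})$ primal gradients for every $\delta$ (Theorem~\ref{thm:total}). It rests on the fact that $\nabla_xF(x,\cdot)$ is nearly affine on sets of near-optimal responses. This upper bound treats computations with $g,h,c,p$ as free.

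\subsection{Notations and Definitions}
Norms are Euclidean, $[z]_+=\max\{z,0\}$, and $\II_S$ is the $0$-$\infty$ indicator of $S$. The Jacobians of $c$ and $p$ are $J_c$ and $J_p$. Let $X=\{x\in\dom g:c(x)\le0\}$ and $Y=\{y\in\dom h:p(y)\le0\}$. For $\nu\ge0$, put
\[
f_\nu(x,y)=F(x,y)-h(y)-\tfrac\nu2\|y\|^2,\qquad \zeta_\nu(x)=\max_{y\in Y}f_\nu(x,y).
\]
Let $\gap_\nu(x,y)=\zeta_\nu(x)-f_\nu(x,y)$ for $y\in Y$, and $\gap_\nu(x,y)=\infty$ otherwise. We use the two solution concepts of \cite{XY}.

\begin{definition}[$\eps$-solution]
A pair $(x,y)$ is an \emph{$\eps$-KKT point} if, for some $z,u\ge0$, none of the following six numbers exceeds $\eps$:
\begin{gather*}
\dist\big(0,\nabla_xF(x,y)+\partial g(x)+J_c(x)^\top z\big),\qquad \|[c(x)]_+\|,\qquad \textstyle\sum_i|z_ic_i(x)|,\\
\dist\big(0,\nabla_yF(x,y)-\partial h(y)-J_p(y)^\top u\big),\qquad \|[p(y)]_+\|,\qquad \textstyle\sum_i|u_ip_i(y)|.
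\end{gather*}
A point $x$ is \emph{primal $\eps$-optimal} if $|(\zeta_0+g)(x)-\min_X(\zeta_0+g)|\le\eps$ and $\|[c(x)]_+\|\le\eps$. An output of either kind is an \emph{$\eps$-solution}.
\end{definition}

\section{Technical Assumptions, Hard Instance and Proposed Algorithm}
We work with a normalized form of the assumptions in \cite{XY}.

\begin{assumption}\label{as:1}
The function $F$ is convex in $x$ and concave in $y$ on $\RR^n\times\RR^m$, and $\nabla F$ is $1$-Lipschitz. The functions $g$ and $h$ are convex and Lipschitz on their domains, which are compact subsets of the unit balls. For a known $M\ge2$, the function $g$ is $M$-Lipschitz and $\|\nabla_xF\|\le M$ on $\dom g\times\dom h$.
\end{assumption}

\begin{assumption}[Slater's condition]\label{as:2}
The components of $c$ and $p$ are convex with Lipschitz gradients. Some $x\in\dom g$ has $c(x)<0$, and some $y\in\dom h$ has $p(y)<0$.
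\end{assumption}

\subsection{Oracle Model}
An algorithm knows $g,h,c,p$ and may randomize. It learns about $F$ through calls at points with $\|x\|,\|y\|\le3$. A \emph{primal call} returns $\nabla_xF(x,y)$. A \emph{dual call} returns $F(x,y)$ and $\nabla_yF(x,y)$. Given $\nu$, a primal call is \emph{$\delta$-accurate} if $\gap_\nu(x,y)\le\delta$. The algorithm need not certify this inequality, and no accuracy is required of dual calls. We call an algorithm \emph{reliable} on a class of instances if its number of calls is bounded independently of $n$ and $m$, and it returns an $\eps$-solution with probability at least $2/3$ on each instance. In our bounds, $\tO$ hides powers of $\log(M/(\eps\delta))$.

For $\nu>0$, the inner maximizer $y(x)$ is $\nu^{-1}$-Lipschitz, and $\nabla\zeta_\nu(x)=\nabla_xF(x,y(x))$ is $(1+\nu^{-1})$-Lipschitz. Moreover,
\begin{equation}\label{eq:graderr}
\|\nabla_xF(x,y)-\nabla\zeta_\nu(x)\|^2\le\|y-y(x)\|^2\le\tfrac2\nu\gap_\nu(x,y).
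\end{equation}
Thus the threshold $\delta=\eps^3$ in \eqref{eq:main} is the inner accuracy that certifies a gradient error of order $\eps$.

\subsection{Hard Instance}\label{sec:hard}
Let $\mu_F,\nu\ge0$ and $\mu=\mu_F+\nu$. Let $T\ge k\ge4$ be integers with $128\mu k^2\le1$, and set
\begin{equation}\label{eq:params}
\gamma=\frac1{2T+32\mu T^2},\qquad \eta=\frac1{12T^{3/2}},\qquad \tau=\sqrt{\frac{\gamma}{384kT^2}},\qquad \ell=\frac{4\tau}\eta,\qquad b=2k\tau.
\end{equation}
Since $\gamma\le1/(2T)$ and $k\ge4$, we have $\tau\le\eta/4$ and $\ell\le1$.

Let $x\in\RR^n$ and $y=(y^1,y^2,y^3)\in\RR^{3n}$. In these four copies of $\RR^n$, fix orthonormal systems of $T$, $T$, $T$ and $T(k-1)$ vectors, which we call \emph{frames}. For $1\le t\le T$, denote the frame coordinates of $x$ by $x_t$, those of $y^1$ by $u_t$, those of $y^2$ by $s_{t,1}$, and those of $y^3$ by $s_{t,2},\dots,s_{t,k}$. Let $\psi(z)=\max_{0\le\sigma\le b}\{\sigma z-\sigma^2/2\}$. This function is convex, has a $1$-Lipschitz derivative, and vanishes for $z\le0$. Define
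\begin{equation}\label{eq:hard}
\begin{aligned}
16F(x,y)={}&-\gamma\sqrt T\,x_1+\frac12\sum_{t<T}[x_t-x_{t+1}+u_t-3\eta]_+^2-\frac12\|y^1\|^2-8\mu_F\|y\|^2\\
&+\sum_{t\le T}\psi(\ell x_t+s_{t,1}-2\tau)-\frac12\|y^2\|^2-\frac12\sum_{t\le T}\sum_{j<k}[s_{t,j}-s_{t,j+1}-\tau]_+^2.
\end{aligned}
\end{equation}
Let $g$ be the indicator of the unit ball, let $h$ be the indicator of $\{y:\max_i\|y^i\|\le\frac12\}$, and let $c\equiv p\equiv-1$.

The first line of \eqref{eq:hard} contains the augmented Lagrangian of the constraints $x_t-x_{t+1}\le3\eta$. We say that \emph{gate $t$ is active} if $x_t-x_{t+1}+u_t>3\eta$. An algorithm must activate this gate to discover the direction of $x_{t+1}$. The second line attaches to $x_t$ a chain of length $k$, and an accurate response to $x_t\ge\eta$ must move the whole chain. The cap $b$ keeps the total effect of the chains on the optimal value small.

\subsection{Proposed Algorithmic Framework}\label{sec:alg}
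For the upper bound, let $\eps,\delta\in(0,1]$ and $\nu=\eps/4$. The basic routine improves a point $\hat x$ for an objective $\zeta_\nu+\varphi$, where $\varphi$ is a known closed convex function with $\hat x\in\dom\varphi\subseteq X$. It first computes a very accurate response $\hat y$ to $\hat x$, and then works with
\begin{equation}\label{eq:local}
\begin{aligned}
\Gamma(y)&=\nabla_xF(\hat x,y)-\nabla_xF(\hat x,\hat y),\\
\phi(d)&=\varphi(\hat x+d)-\varphi(\hat x)+\ip{\nabla_xF(\hat x,\hat y)}{d},\\
B(d,y)&=f_\nu(\hat x+d,y)-\zeta_\nu(\hat x)-\ip{\nabla_xF(\hat x,\hat y)}{d}.
\end{aligned}
\end{equation}
The constant $\zeta_\nu(\hat x)$ is never needed in the computation. The routine estimates $\Gamma(y)$ by $\theta^{-1}\Gamma(\hat y+\theta(y-\hat y))$. This takes a primal call whose gap is at most about $\theta$ times that of $y$. The estimation errors are too large for the standard analysis of accelerated methods, so we organize the steps along a binary tree.

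Let $K=2^{H-1}$. The \emph{nodes} of the tree are the $2K-1$ dyadic intervals $I\subseteq\{1,\dots,K\}$. The root $R=\{1,\dots,K\}$ has level $1$, and the leaves $\{t\}$ have level $H$. Each node receives a primal displacement $d_I$ when it begins, and with it the concave function
\[
B_I(y)=B\big(d_I,\ \hat y+\tfrac{|I|}K(y-\hat y)\big),\qquad y\in Y.
\]
For $t\in I$, let $i=i(I,t)\in\{1,\dots,|I|\}$ be the position of $t$ in $I$. The $t$-th dual iterate $y_t$ approximately maximizes
\begin{equation}\label{eq:ystep}
\sum_{I\ni t}\frac i{|I|}\,B_I\Big(\frac1i\Big(y+\sum_{t'\in I,\ t'<t}y_{t'}\Big)\Big)-\frac\nu4\|y-y_{t-1}\|^2\quad\text{over }y\in Y.
\end{equation}

\begin{algorithm}[ht]
\caption{Local step $x^+=\mathrm{LS}(\varphi,\hat x,\theta,\sigma)$}\label{alg:local}
\begin{algorithmic}[1]
\State Let $K=2^{H-1}\ge1$ be the least power of two with $K^2\ge\theta/\nu$. Set $\lambda=800H^2/\theta$ and $e=\theta\sigma/(4K)$.
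\State Find $\hat y$ with $\gap_\nu(\hat x,\hat y)\le e$ and make a primal call at $(\hat x,\hat y)$. Set $y_0=\hat y$ and $\hat\Gamma_{\{0\}}=0$.
\For{$t=1,\dots,K$}
\State For each node $I$ that begins at $t$: if $I$ is the right child of a node of level $j$ and has sibling $I'$, set $o_I=-\frac{2j}\lambda Q_{I'}$; otherwise set $o_I=0$.
\State By one proximal step on $\phi$, find $z_t$ and $\chi_t\in\partial\phi(z_t)$ such that
\[
z_t=\sum_{I\ni t}o_I-\tfrac{2H}\lambda\tilde Q_t,\qquad\text{where }\tilde Q_t=\hat\Gamma_{\{t-1\}}+\chi_t/K.
\]
\State Set $d_{\{t\}}=o_{\{t\}}-\frac{2H}\lambda\tilde Q_t$, and $d_I=o_I$ for the other nodes that begin at $t$.
\State Find $y_t\in Y$ that maximizes \eqref{eq:ystep} to within $e^2/9$.
\State For each node $I$ that ends at $t$, make one primal call to form
\[
y_I=\hat y+\frac1K\sum_{t'\in I}(y_{t'}-\hat y),\quad \hat\Gamma_I=\frac1\theta\,\Gamma\big(\hat y+\theta(y_I-\hat y)\big),\quad Q_I=\hat\Gamma_I+\frac1K\sum_{t'\in I}\chi_{t'}.
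\]
\EndFor
\State \Return $x^+=\hat x+\frac1{K(H+1)}\sum_tz_t$.
\end{algorithmic}
\end{algorithm}

The outer method, Algorithm~\ref{alg:outer}, is a restarted accelerated proximal point method for
\[
P=\zeta_\nu+\bar g,\qquad \bar g=g+\II_X+\tfrac\nu2\|\cdot\|^2.
\]
We also write $\bar h=h+\II_Y+\frac\nu2\|\cdot\|^2$. The proof of Theorem~\ref{thm:each} specifies how the subproblems are solved. Neither algorithm uses values of $F$.

\begin{algorithm}[ht]
\caption{Accelerated method with $\delta$-accurate primal calls}\label{alg:outer}
\begin{algorithmic}[1]
\State Set $T=\lceil\max\{\delta^{-1/3},\sqrt{2/\nu}\}\rceil$ if $\delta\ge\eps^3$, and $T=\lceil3/\nu\rceil$ otherwise.
\State Choose $x\in X$ and set $E=4M+1$.
\While{$E>\nu^5/512$}
\State Set $x^0=v^0=x$, $\omega=\max\{\frac E4,\frac\nu2\}$, $\varrho=\omega T^2$ and $\sigma_0=\min\{\frac\delta{32},\frac E{16T},\frac{E^2}{2048\varrho}\}$.
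\For{$l=0,\dots,4T-1$}
\State Set $\tilde x^l=(1-\frac1T)x^l+\frac1Tv^l$ and $\varphi_l=\bar g+\frac\varrho2\|\cdot-\tilde x^l\|^2+\II_{(1-1/T)x^l+X/T}$.
\State\label{line:sub} Find $x^{l+1}$ that minimizes $\zeta_\nu+\varphi_l$ to within $\sigma_0$. Set $v^{l+1}=v^l+T(x^{l+1}-\tilde x^l)$.
\EndFor
\State Replace $x$ by the average of $x^1,\dots,x^{4T}$, and halve $E$.
\EndWhile
\State Find $y$ with $\gap_\nu(x,y)\le\min\{E,\delta\}$.
\State \Return $x$ and $(x^+,y^+)=\big(\prox_{\bar g}(x-\nabla_xF(x,y)),\ \prox_{\bar h}(y+\nabla_yF(x,y))\big)$.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}
We prove the lower bound first and then show that Algorithm~\ref{alg:outer} matches it. The lemmas are proved in the appendices.

\subsection{Lower Complexity Bound}
This subsection uses the instance and the parameters of Section~\ref{sec:hard}.

\subsubsection{Preliminary Lemmas}
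The first lemma says that an algorithm must reach the last primal coordinate.

\begin{lemma}\label{lem:instance}
The instance satisfies Assumptions~\ref{as:1}--\ref{as:2} with $M=2$, and $F(x,\cdot)$ is $\mu_F$-strongly concave. If $\eps<\gamma/256$, then every $\eps$-solution has $x_T>\tau$.
\end{lemma}

The second says that an accurate response cannot activate a new gate before the corresponding chain has been traversed.

\begin{lemma}\label{lem:gate}
Let $t<T$. If gate $t$ is active at $(x,y)$, $|x_{t+1}|\le\tau$ and $s_{t,k}\le\tau$, then $\gap_\nu(x,y)>2^{-15}\gamma/T^2$.
\end{lemma}

\subsubsection{Oracle Complexity}
Let $N_x$ and $N_y$ be the numbers of primal and dual calls. Let $N_x^\delta$ be the number of primal calls that are not $\delta$-accurate.

\begin{theorem}[Trade-off]\label{thm:lower}
Let $\eps<\gamma/256$ and $\delta\le2^{-15}\gamma/T^2$. For every $N$ there is a dimension $n$ with the following property. For every randomized algorithm that makes at most $N$ calls, the frames can be fixed so that, with probability at least $9/10$, either the output is not an $\eps$-solution or
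\begin{equation}\label{eq:tradeoff}
N_x\ge T-1\qquad\text{and}\qquad N_x^\delta+\frac{N_y}{k-1}\ge T-1.
\end{equation}
\end{theorem}

\begin{proof}
Draw the four frames independently and uniformly. By averaging, it suffices to prove the claim for a deterministic algorithm, with the probability taken over the frames. We may assume that the primal output lies in the unit ball, and we treat it as one more query.

\emph{States.} We maintain a state $(t,j)$, initially $(1,1)$. In this state the \emph{open} coordinates are $x_{t'}$ and $u_{t'}$ for $t'\le t$, all $s_{t',j'}$ with $t'<t$, and $s_{t,1},\dots,s_{t,j}$. The others are \emph{closed}, and we use the same words for the frame vectors. A dual call changes the state to $(t,\min\{j+1,k\})$. A primal call changes it to $(t+1,1)$ if $t<T$ and gate $t$ is active, and leaves it unchanged otherwise.

Call a query \emph{quiet} if all its closed coordinates are at most $\tau/2$ in absolute value. At a quiet query, consider the summands of the three sums in \eqref{eq:hard} that involve a closed coordinate. They vanish together with their gradients, except possibly gate $t$ and the link between $s_{t,j}$ and $s_{t,j+1}$. Hence the returned partial gradient is a combination of the blocks of the query and of frame vectors that are open after the call.

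Let the \emph{record} consist of the past queries, all their frame coordinates (including the closed ones), and the open vectors. As long as all queries are quiet, the record determines the answers, the state and the next query. We stop the process at the first query that is not quiet.

\emph{All queries are quiet with probability at least $9/10$.} In each copy of $\RR^n$, let $S$ be the span of the open vectors and of the corresponding blocks of the past queries. Let $\Pi_S$ be the projection onto $S$. Let $\pi$ be the largest value of $\|\Pi_Sv\|^2$ over all closed vectors $v$ in all four copies. Initially $\pi=0$.

An orthogonal map that fixes $S$ pointwise leaves the record unchanged when it is applied to the frame. So, given the record, the law of $v-\Pi_Sv$ is invariant under rotations of $S^\perp$. Adding the next query to $S$ therefore increases $\|\Pi_Sv\|^2$ by an amount whose conditional mean is at most $1/(n-\dim S)$. There are $J=T(k+2)$ frame vectors, so the sum $Z$ of all such increments satisfies
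\[
\mathbb EZ\le\frac{J(N+1)}{n-N-1-J}.
\]
Opening a vector $v'$ of the same frame increases $\|\Pi_Sv\|^2$ by $\ip{\Pi_Sv}{\Pi_Sv'}^2/(1-\|\Pi_Sv'\|^2)$, because $v\perp v'$. This at most doubles it when $\pi\le\frac12$. Thus, on the event $2^JZ\le\tau^2/36$, we have $\pi\le\tau^2/36$ throughout. For large $n$ this event has probability at least $9/10$, by Markov's inequality. Each block of a query has norm at most $3$ and lies in the enlarged $S$. On this event its closed coordinates are therefore at most $3\sqrt\pi\le\tau/2$ in absolute value.

\emph{Counting.} Suppose that all queries are quiet and that the output is an $\eps$-solution. By Lemma~\ref{lem:instance}, $x_T$ is open at the end. So $t$ was increased $T-1$ times, each time by a primal call. If such a call is made in a state $(t,j)$ with $j<k$, then $x_{t+1}$ and $s_{t,k}$ are closed, and the call is not $\delta$-accurate by Lemma~\ref{lem:gate}. Otherwise at least $k-1$ dual calls were made at this value of $t$. This gives \eqref{eq:tradeoff}.
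\end{proof}

\begin{corollary}[Lower bounds]\label{cor:lower}
There are absolute constants $c_0,\eps_0>0$ for which the following worst-case bounds hold under Assumptions~\ref{as:1}--\ref{as:2}.
\begin{enumerate}
\item[(i)] Let $\eps\le\eps_0$ and $0\le\nu\le\eps$. Every reliable algorithm needs $N_x\ge c_0\eps^{-1}$. Let also $0<\delta\le\eps^{3/2}$ and $T_\delta=\min\{\delta^{-1/3},\eps^{-1}\}$. Every reliable algorithm that always has $N_x^\delta\le c_0T_\delta$ needs
\[
N_y\ge c_0\,\eps^{-1/2}\,T_\delta .
\]
\item[(ii)] Let $\eps\le\mu_F\le\eps_0$, $\nu=0$ and $\delta\le\mu_F\eps^2$. Every algorithm that is reliable on $\mu_F$-strongly concave instances and always has $N_x^\delta\le c_0(\mu_F\eps)^{-1/2}$ needs $N_y\ge c_0\,\mu_F^{-1}\eps^{-1/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $c_1=2^{-11}$. In (i), take $\mu_F=0$, $T=\lfloor c_1T_\delta\rfloor$ and $k=\lfloor c_1\eps^{-1/2}\rfloor$. Then $32\mu T^2\le2T$, so $\gamma\ge1/(4T)\ge512\eps$ and $2^{-15}\gamma/T^2\ge2^{-17}T^{-3}\ge\delta$.

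In (ii), take $T=\lfloor c_1(\mu_F\eps)^{-1/2}\rfloor$ and $k=\lfloor c_1\mu_F^{-1/2}\rfloor$. Then $\gamma\ge\eps/(3c_1)>256\eps$ and $2^{-15}\gamma/T^2\ge\mu_F\eps^2$.

In both cases $128\mu k^2\le1$, and $T\ge k\ge4$ if $\eps_0$ is small. By Theorem~\ref{thm:lower}, a reliable algorithm satisfies \eqref{eq:tradeoff} with positive probability on some instance. If $N_x^\delta\le(T-1)/2$, this gives $N_y\ge(k-1)(T-1)/2$. The bound on $N_x$ follows from the choice $\delta=\eps^3$.
\end{proof}

\begin{remark}[The method of Xu and Ying]
Run the convex-concave method of \cite{XY} on the hard instance, with fixed algorithmic parameters and the Lipschitz bound $1+\nu$. Since $p$ is constant, its inner objective is $f_\nu(x,\cdot)$ up to an additive constant, with $\nu\le\eps$.

In iteration $i$ of the $t$-th call to its accelerated subroutine, the method asks for a gradient error $\omega\le a_t/(i+1)^2$, where $a_t$ decreases geometrically in $t$ \cite[Algorithms 1 and 2]{XY}. It certifies this error by an inner residual of at most $\nu\omega$ \cite[Lemma 3.4]{XY}. The gap is then at most $\nu\omega^2/2$, so the primal call is $\eps^3$-accurate once $\omega\le\eps$.

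At most $\sum_t\sqrt{a_t/\eps}=\cO(\eps^{-1/2})$ pairs $(t,i)$ have $\omega>\eps$, and each involves $\cO(\log\frac1\eps)$ line-search trials. The stopping tests add $\cO(\log\frac1\eps)$ calls. Hence $N_x^{\delta}=o(\eps^{-1})$ for $\delta=\eps^3$, and Corollary~\ref{cor:lower}(i) gives $N_y=\Omega(\eps^{-3/2})$. The conclusion is unchanged if the inner solver is replaced by any other procedure that makes dual calls, even one that remembers the entire run.
\end{remark}

\subsection{Upper Complexity Bound}
This subsection uses the notation of Section~\ref{sec:alg}, and Assumptions~\ref{as:1}--\ref{as:2} are in force. Put $\Lambda=2+\log_2(1/\nu)$, so that $H\le\Lambda$ whenever $\theta\le1$.

\subsubsection{Preliminary Lemmas}
The inner gap controls how far the primal gradient is from being affine in $y$.

\begin{lemma}\label{lem:affine}
Fix $x$, and let $G=\nabla_xF(x,\cdot)$ and $a=\gap_\nu(x,\cdot)$. For all $y,y'\in Y$ and $\theta\in[0,1]$,
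\[
\big\|G\big((1-\theta)y+\theta y'\big)-(1-\theta)G(y)-\theta G(y')\big\|^2\le2\big[(1-\theta)a(y)+\theta a(y')\big].
\]
\end{lemma}

Unlike \eqref{eq:graderr}, this bound has no factor $1/\nu$. It allows Algorithm~\ref{alg:local} to imitate a proximal step at essentially the cost of one inner maximization.

\begin{lemma}\label{lem:local}
Let $\Phi=\zeta_\nu+\varphi$ and $\Delta\ge\Phi(\hat x)-\min\Phi$. Suppose that $0<\theta\le1$, $0<\sigma\le\min\{1,\Delta\}$ and $13\Lambda\theta\Delta\le\delta$. Then the output of Algorithm~\ref{alg:local} satisfies
\begin{equation}\label{eq:localguarantee}
(H+1)\big(\Phi(x^+)-\Phi(\hat x)\big)\le\tfrac12\big(\Phi(x)-\Phi(\hat x)\big)+\lambda\|x-\hat x\|^2+\sigma\qquad\text{for all }x\in\dom\varphi.
\end{equation}
The algorithm makes $\cO(1+\sqrt{\theta/\nu})$ primal calls, all $\delta$-accurate, and $\cO(\Lambda^2\nu^{-1/2}\log\frac1{\nu\theta\sigma})$ dual calls. All calls have $\|x\|\le2$ and $y\in Y$.
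\end{lemma}

\subsubsection{Iteration Complexity}
We first show that the outer method converges and that its proximal steps are short on average.

\begin{theorem}[Outer iteration complexity]\label{thm:outer}
The bound $P(x)-\min P\le E$ holds before and after each pass of the while-loop of Algorithm~\ref{alg:outer}. In each pass,
\begin{equation}\label{eq:short}
\sum_{l=0}^{4T-1}\|x^{l+1}-\tilde x^l\|^2\le\frac{16}{T^2}.
\end{equation}
\end{theorem}

\begin{proof}
The values of $P$ on $X$ differ by at most $4M+1$, so the bound holds initially. Suppose that it holds at the start of a pass. Let $x^*$ minimize $P$, and put $E_l=P(x^l)-P(x^*)$. Since $\|x^0-x^*\|^2\le\min\{4,2E/\nu\}$, we have $\frac\omega2\|v^0-x^*\|^2\le E/2$.

The point $v^{l+1}$ lies in $X$ and minimizes $P((1-\frac1T)x^l+\frac1Tv)+\frac\omega2\|v-v^l\|^2$ over $v\in X$ to within $\sigma_0$. Also $\sigma_0+2\sqrt{2\omega\sigma_0}\le E/(8T)$. Lemma~\ref{lem:three} at $v=x^*$ and the convexity of $P$ give
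\[
E_{l+1}+\tfrac\omega2\|v^{l+1}-v^l\|^2+\tfrac\omega2\|v^{l+1}-x^*\|^2\le\big(1-\tfrac1T\big)E_l+\tfrac\omega2\|v^l-x^*\|^2+\tfrac E{8T}.
\]
Summing over $l$, we obtain
\[
\frac1T\sum_{l=1}^{4T}E_l+\frac\omega2\sum_{l=0}^{4T-1}\|v^{l+1}-v^l\|^2\le2E.
\]
Hence the average of $x^1,\dots,x^{4T}$ has error at most $E/2$. The bound \eqref{eq:short} follows from $\omega\ge E/4$.
\end{proof}

\begin{theorem}[Complexity for each outer iteration]\label{thm:each}
Line~\ref{line:sub} of Algorithm~\ref{alg:outer} can be carried out with only $\delta$-accurate primal calls, at the following cost.
\begin{enumerate}
\item[(i)] If $\delta\ge\eps^3$, it takes $\tO(1+\|x^{l+1}-\tilde x^l\|^2/\delta)$ runs of Algorithm~\ref{alg:local}. Each run makes $\cO(1+\frac1{\nu T})$ primal calls and $\tO(\nu^{-1/2})$ dual calls.
\item[(ii)] If $\delta<\eps^3$, it takes $\tO(1)$ primal calls and $\tO(\nu^{-1/2})$ dual calls.
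\end{enumerate}
\end{theorem}

\begin{proof}
The function $\varphi_l$ is $\varrho$-strongly convex, and $\varrho\ge\nu T^2/2\ge1$. Let $x_l^*$ minimize $\zeta_\nu+\varphi_l$.

(i) We first solve the subproblem on the ball of radius $r$ around $\tilde x^l$. Let $\varphi$ be $\varphi_l$ plus the indicator of this ball, and let $x_r$ minimize $\Phi=\zeta_\nu+\varphi$. We maintain a point $\hat x$ and a bound $\Delta\ge\Phi(\hat x)-\Phi(x_r)$, starting from $\hat x=\tilde x^l$ and $\Delta=4M+1$. Put
\[
W=800\Lambda^2\Big(2+\frac{52\Lambda r^2}\delta\Big),\quad s=\frac1{4W},\quad \theta=\min\Big\{\frac1\varrho,\frac\delta{13\Lambda\Delta}\Big\},\quad \sigma=\min\Big\{1,\frac{s\Delta}8\Big\},
\]
and run Algorithm~\ref{alg:local}. Since $\|x_r-\hat x\|^2\le\min\{2\Delta/\varrho,4r^2\}$, we have $\lambda\|x_r-\hat x\|^2\le W\Delta$. Taking $x=\hat x+s(x_r-\hat x)$ in \eqref{eq:localguarantee} gives
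\[
\Phi(x^+)-\Phi(x_r)\le\Big(1-\frac s{2(H+1)}\Big)\Delta+\frac{s^2W\Delta+\sigma}{H+1}\le\Big(1-\frac s{8(\Lambda+1)}\Big)\Delta.
\]
We take the right-hand side as the new $\Delta$ and repeat from $x^+$. After $\tO(1+r^2/\delta)$ runs, $\Delta\le\sigma_0$. The stated cost of a run follows from Lemma~\ref{lem:local}, because $\theta\le2/(\nu T^2)$ and $1/(\theta\sigma)$ is polynomially bounded.

We apply this procedure for $r=\sqrt\delta,2\sqrt\delta,4\sqrt\delta,\dots$, and stop when its output lies within $r/2$ of $\tilde x^l$. The output is always within $\sqrt{2\sigma_0/\varrho}\le\sqrt\delta/4\le r/4$ of $x_r$. So at termination $x_r$ is interior to the ball and equals $x_l^*$, and the output is a valid $x^{l+1}$. The test succeeds whenever $r\ge4\|x_l^*-\tilde x^l\|$. Hence the last radius is $\cO(\sqrt\delta+\|x^{l+1}-\tilde x^l\|)$, which proves (i).

(ii) Now $\varrho\ge2(1+1/\nu)$. Therefore $x\mapsto\argmin_{x'}\{\ip{\nabla\zeta_\nu(x)}{x'}+\varphi_l(x')\}$ is a $\frac12$-contraction with fixed point $x_l^*$. Iterate it from $\tilde x^l$, replacing $\nabla\zeta_\nu(x)$ by a primal call with gap at most $e\le\delta$. By \eqref{eq:graderr}, the $i$-th iterate is within $2^{1-i}+2\sqrt{2e/\nu}$ of $x_l^*$. The objective is $(2M+1+2\varrho)$-Lipschitz on its domain. So a polynomially small $e$ and $\tO(1)$ iterations suffice. Each response costs $\tO(\nu^{-1/2})$ dual calls by Theorem~\ref{thm:apg}.
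\end{proof}

Combining the two theorems gives the total complexity. Together with Corollary~\ref{cor:lower}(i), it proves \eqref{eq:main}.

\begin{theorem}[Total complexity]\label{thm:total}
Let Assumptions~\ref{as:1}--\ref{as:2} hold, let $\eps,\delta\in(0,1]$, and let $\nu=\eps/4$. Algorithm~\ref{alg:outer} returns a primal $\eps$-optimal point $x$ and an $\eps$-KKT point $(x^+,y^+)$ of \eqref{eq:problem}. All its primal calls are $\delta$-accurate, and
\[
N_x=\tO(\eps^{-1}),\qquad N_y=\tO\big(\eps^{-1}+\eps^{-1/2}\min\{\delta^{-1/3},\eps^{-1}\}\big).
\]
\end{theorem}

\begin{proof}
There are $\tO(1)$ passes. If $\delta\ge\eps^3$, then by \eqref{eq:short} and Theorem~\ref{thm:each}(i) each pass uses $\tO(T+\frac1{\delta T^2})=\tO(T)$ runs of Algorithm~\ref{alg:local}. This gives $N_x=\tO(T+1/\nu)$ and $N_y=\tO(T/\sqrt\nu)$. If $\delta<\eps^3$, the same bounds follow from Theorem~\ref{thm:each}(ii). Substituting $T$ gives the stated counts.

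On $X$ we have $|P-(\zeta_0+g)|\le\nu/2$. So $x\in X$ has primal error at most $\nu+E\le\eps$.

Let $x^*$ minimize $P$, and write $w=(x,y)$, $w^+=(x^+,y^+)$ and $w^*=(x^*,y(x^*))$. Both $\|x-x^*\|$ and $\|y-y(x)\|$ are at most $\sqrt{2E/\nu}\le\nu^2/16$, so $\|w-w^*\|\le\nu/8$. The map $w\mapsto w^+$ is $2$-Lipschitz and fixes $w^*$. Hence $\|w^+-w\|\le3\nu/8$. With $\mathcal G=(\nabla_xF,-\nabla_yF)$,
\[
w-w^++\mathcal G(w^+)-\mathcal G(w)\ \in\ \mathcal G(w^+)+\partial\bar g(x^+)\times\partial\bar h(y^+),
\]
and the left-hand side has norm at most $\nu$. By Slater's condition,
\[
\partial\bar g(x^+)=\nu x^++\partial g(x^+)+\{J_c(x^+)^\top z:\ z\ge0,\ z_ic_i(x^+)=0\text{ for all }i\},
\]
and likewise for $\bar h$. Thus both stationarity residuals are at most $2\nu\le\eps$, while feasibility and complementarity hold exactly.
\end{proof}

\begin{remark}[Bilinear coupling]
If $F(x,y)=F_1(x)+\ip{Ax}{y}-F_2(y)$, then $\Gamma$ is affine, and $\hat\Gamma_I$ does not depend on the extrapolation ratio. For $\delta<\eps^{3/2}$, we may therefore run the algorithm with the parameters for accuracy $\eps^{3/2}$, and multiply $e$ and this ratio by $\delta/\eps^{3/2}$. All primal calls become $\delta$-accurate, and the cost stays $\tO(\eps^{-1})$. So no bilinearly coupled instance, and in particular no quadratic one, could give the last two lines of \eqref{eq:main}.
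\end{remark}

\section{Concluding Remarks}
We have determined, up to logarithmic factors, how many calls to $F$ are needed when primal gradients are taken only at $\delta$-optimal responses of the regularized inner problem. The exponent $3/2$ of \cite{XY} is optimal for $\delta\le\eps^3$. It decreases linearly in the exponent of $\delta$ and reaches the unrestricted value $1$ at $\delta=\eps^{3/2}$.

Two questions remain. Our upper bound does not count constraint Jacobians or proximal mappings, and we have not shown that these can be kept within the same budget. Also, for strongly concave problems with $\mu_F\gg\eps$, Theorem~\ref{thm:lower} gives lower bounds for some $\delta>\mu_F\eps^2$ as well, but we do not know whether they are tight.

\appendix
\section{Two Facts on Strongly Convex Problems}
All maximizations over $y$ use the accelerated proximal gradient method, through the following result of Nesterov \cite{Nes13}.

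\begin{theorem}\label{thm:apg}
Let $\Theta_1$ be convex with an $L$-Lipschitz gradient. Let $\Theta_2$ be a known closed $\rho$-strongly convex function whose domain has diameter at most $2$. Then $\Theta_1+\Theta_2$ can be minimized to within $\epsilon$ using $\cO((1+\sqrt{L/\rho})\log(2+L/\epsilon))$ gradients of $\Theta_1$, all taken in $\dom\Theta_2$.
\end{theorem}

\begin{lemma}\label{lem:three}
Let $\Theta$ be closed and $\rho$-strongly convex with a domain of diameter at most $2$, and let $\bar v$ minimize it to within $\epsilon$. Then, for all $v\in\dom\Theta$,
\[
\Theta(\bar v)+\tfrac\rho2\|v-\bar v\|^2\le\Theta(v)+\epsilon+2\sqrt{2\rho\epsilon}.
\]
\end{lemma}

\begin{proof}
The minimizer $v^*$ satisfies $\Theta(v^*)+\frac\rho2\|v-v^*\|^2\le\Theta(v)$. Moreover, $\|v-\bar v\|^2-\|v-v^*\|^2\le4\|\bar v-v^*\|\le4\sqrt{2\epsilon/\rho}$.
\end{proof}

\section{Properties of the Hard Instance}
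Both proofs use the identity
\begin{equation}\label{eq:huber}
\psi(z+s)-\tfrac12s^2=\max_{0\le\sigma\le b}\big\{\sigma z-\tfrac12(\sigma-s)^2\big\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:instance}}
Each term of \eqref{eq:hard} is convex in $x$. The functions $u\mapsto\frac12[d+u]_+^2-\frac12u^2$ and $s\mapsto\psi(z+s)-\frac12s^2$ are concave. Hence $F+\frac{\mu_F}2\|y\|^2$ is concave in $y$. The linear maps inside the three sums have squared norms at most $5$, $2$ and $4$. So $\nabla F$ has Lipschitz constant at most $(5+2+4+1)/16+\mu_F\le1$. Since $\|\nabla F(0,0)\|=\gamma\sqrt T/16\le\frac12$, we may take $M=2$. The remaining assumptions are immediate.

Let $x^\circ$ be the unit vector whose frame coordinates all equal $T^{-1/2}$. At $x^\circ$, each gate together with its term $-\frac12u_t^2$ is nonpositive. By \eqref{eq:huber}, each chain contributes at most $b\ell T^{-1/2}$. Therefore
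\[
16\zeta_0(x^\circ)\le-\gamma+b\ell\sqrt T=-\gamma+96k\tau^2T^2=-\tfrac34\gamma.
\]
Now suppose that $x_T\le\tau$. Take $y^2=y^3=0$, and take $y^1$ in the span of its frame with all $u_t=\gamma\sqrt T$. Then $\|y\|=\gamma T\le\frac12$. For $u\ge0$ we have $\frac12[d+u]_+^2-\frac12u^2\ge ud$. Setting the unused coordinate $u_T$ to zero and summing over $t<T$, we get
\[
16\zeta_0(x)\ge-\gamma\sqrt T\big(x_T+3\eta(T-1)\big)-8\mu\gamma^2T^2\ge-\tfrac14\gamma-\tfrac14\gamma.
\]
Thus $\zeta_0(x)-\min_X\zeta_0\ge\gamma/64>4\eps$, and $x$ is not primal $\eps$-optimal.

Finally, let $(x,y)$ be an $\eps$-KKT point. The Jacobians vanish and the domains have diameter at most $2$. Convexity and concavity then give $F(x,y')-F(x',y)\le4\eps$ for all $(x',y')\in X\times Y$. Hence $\zeta_0(x)-\min_X\zeta_0\le4\eps$, and again $x_T>\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:gate}}
We may assume that $y\in Y$. In each of two cases we exhibit a better response.

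\emph{Case $x_t<\eta$.} Then $d=x_t-x_{t+1}-3\eta<-\eta$, and $u_t>-d$ because the gate is active. Hence
\[
\tfrac12[d+u_t]_+^2-\tfrac12u_t^2=\tfrac12d^2+du_t<-\tfrac12\eta^2.
\]
Setting $u_t=0$ turns this expression into $0$, reduces $\|y^1\|$, and affects no other gate. So $\gap_\nu(x,y)\ge\eta^2/32\ge\gamma/(2304T^2)$.

\emph{Case $x_t\ge\eta$.} The part of $16f_\nu(x,\cdot)$ that depends on $(y^2,y^3)$ is at most $\sum_{t'}C_{t'}(s_{t',\cdot})$, with equality on the span of the frames. Here, with $z_{t'}=\ell x_{t'}-2\tau$,
\[
C_{t'}(s)=\max_{0\le\sigma\le b}\Big\{\sigma z_{t'}-\frac12(\sigma-s_1)^2-\frac12\sum_{j<k}[s_j-s_{j+1}-\tau]_+^2\Big\}-8\mu\|s\|^2,\qquad s\in\RR^k.
\]
Projecting every $s_j$ onto $[0,b]$ does not decrease $C_{t'}$. So each $C_{t'}$ has a maximizer in $[0,b]^k$. These maximizers are jointly feasible, since $Tkb^2=\gamma k^2/(96T)\le\frac14$. Consequently,
\[
16\gap_\nu(x,y)\ge\max C_t-C_t(s_{t,\cdot}).
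\]
The choice $s=(b,\dots,b)$ gives $\max C_t\ge bz_t-8\mu kb^2\ge bz_t-b^2/(16k)$.

For $s=s_{t,\cdot}$, the $k$ numbers $\sigma-s_1$ and $s_j-s_{j+1}-\tau$ ($j<k$) sum to at least $\sigma-k\tau=\sigma-b/2$, because $s_k\le\tau$. By the Cauchy--Schwarz inequality,
\[
C_t(s_{t,\cdot})\le\max_{0\le\sigma\le b}\Big\{\sigma z_t-\frac{[\sigma-b/2]_+^2}{2k}\Big\}=bz_t-\frac{b^2}{8k}.
\]
The equality holds because $z_t\ge2\tau=b/k$. Therefore
\[
\gap_\nu(x,y)\ge\frac{b^2}{256k}=\frac{\gamma}{24576\,T^2}>\frac{2^{-15}\gamma}{T^2}.
\]
This completes the proof. \qed

\section{Analysis of the Local Step}

\subsection{Proof of Lemma~\ref{lem:affine}}
Let $\xi$ be the vector whose norm is to be bounded, and define
\[
D(x')=f_\nu\big(x',(1-\theta)y+\theta y'\big)-(1-\theta)f_\nu(x',y)-\theta f_\nu(x',y').
\]
Concavity in $y$ gives $D\ge0$ on $\RR^n$. Apply smoothness in $x$ to the first term and convexity in $x$ to the other two. This yields
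\[
0\le D(x-\xi)\le D(x)-\|\xi\|^2+\tfrac12\|\xi\|^2.
\]
Finally, $D(x)\le(1-\theta)a(y)+\theta a(y')$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}
We first analyze the algorithm with unrestricted access to $F$, and then check that its calls are admissible. Write $a=\gap_\nu(\hat x,\cdot)$. This function is convex and nonnegative on $Y$, and $a(\hat y)\le e$. The function $B$ in \eqref{eq:local} is convex-concave, $B(0,y)=-a(y)$, and
\begin{gather}
\ip{\Gamma(y)}{d}-a(y)\le B(d,y)\le\ip{\Gamma(y)}{d}-a(y)+\tfrac12\|d\|^2,\label{eq:Bbounds}\\
\Phi(\hat x+d)-\Phi(\hat x)=\phi(d)+\max_{y\in Y}B(d,y).\label{eq:Phi}
\end{gather}
Note that $z_t=\sum_{I\ni t}d_I$ and that every $y_I$ lies in $Y$. Put $\xi_I=\hat\Gamma_I-\Gamma(y_I)$ and
\begin{gather*}
\cA=\sum_Ia(y_I),\qquad \cE=\frac{\cA}\theta+\frac{2Ke}{\theta^2},\qquad V=\sum_t\|y_t-y_{t-1}\|^2,\\
S=\sum_I\|Q_I\|^2,\qquad \tilde S=\sum_t\|\tilde Q_t\|^2.
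\end{gather*}

\emph{Step 1: the dual iterates.} Let $\bar y_{I,i}$ be the average of the first $i$ iterates in $I$, and fix $y\in Y$. By concavity, the term of $I$ in \eqref{eq:ystep} is at least $\frac{i-1}{|I|}B_I(\bar y_{I,i-1})+\frac1{|I|}B_I(y)$, where the first summand is zero if $i=1$. Lemma~\ref{lem:three} with $\rho=\nu/2$ and $\epsilon=e^2/9$ therefore gives
\begin{align*}
\sum_{I\ni t}\frac{B_I(y)}{|I|}\le{}&\sum_{I\ni t}\frac{iB_I(\bar y_{I,i})-(i-1)B_I(\bar y_{I,i-1})}{|I|}\\
&+\frac\nu4\big(\|y-y_{t-1}\|^2-\|y-y_t\|^2-\|y_t-y_{t-1}\|^2\big)+e.
\end{align*}
Sum over $t$ and use $B_I(\bar y_{I,|I|})=B(d_I,y_I)$ to get
\begin{equation}\label{eq:dualsum}
\sum_IB_I(y)-\frac\nu4\|y-\hat y\|^2\le\sum_IB(d_I,y_I)-\frac\nu4V+Ke.
\end{equation}
Concavity and $B(d_I,\hat y)\ge-e$ give $B_I(y)\ge\frac{|I|}KB(d_I,y)-e$. By \eqref{eq:graderr}, $-\frac\nu4\|y-\hat y\|^2\ge B(0,y)-e$. Let $\bar d=x^+-\hat x$. We have $\sum_I\frac{|I|}K=H$ and $\sum_I\frac{|I|}Kd_I=(H+1)\bar d$. By convexity in $d$, the left-hand side of \eqref{eq:dualsum} is thus at least $(H+1)B(\bar d,y)-2Ke$. Since $\phi(0)=0$, also $(H+1)\phi(\bar d)\le\frac1K\sum_t\phi(z_t)$. Maximizing over $y$ and using \eqref{eq:Phi}, we obtain
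\begin{equation}\label{eq:step1}
(H+1)\big(\Phi(x^+)-\Phi(\hat x)\big)\le\frac1K\sum_t\phi(z_t)+\sum_IB(d_I,y_I)-\frac\nu4V+3Ke.
\end{equation}

\emph{Step 2: comparison with $x=\hat x+d$.} We have $\phi(z_t)\le\frac12\phi(d)+\ip{\chi_t}{z_t-d/2}$ and $\frac1K\sum_{t\in I}\chi_t=Q_I-\xi_I-\Gamma(y_I)$. By \eqref{eq:Bbounds} and \eqref{eq:Phi},
\[
\phi(d)+\ip{\Gamma(y_R)}{d}\le\Phi(x)-\Phi(\hat x)+a(y_R).
\]
These facts and the upper bound in \eqref{eq:Bbounds} give
\begin{equation}\label{eq:step2}
\begin{aligned}
\frac1K\sum_t\phi(z_t)+\sum_IB(d_I,y_I)\le{}&\frac12\big(\Phi(x)-\Phi(\hat x)\big)-\frac\cA2-\frac12\ip{Q_R-\xi_R}{d}\\
&+\sum_I\ip{d_I}{Q_I}+\sum_I\Big(\frac12\|d_I\|^2-\ip{d_I}{\xi_I}\Big).
\end{aligned}
\end{equation}

\emph{Step 3: the errors.} Lemma~\ref{lem:affine} gives $\|\xi_I\|^2\le2(e+\theta a(y_I))/\theta^2$. Hence
\begin{equation}\label{eq:xi}
\sum_I\|\xi_I\|^2\le2\cE.
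\end{equation}
For a node $I$ with children $I'$ and $I''$, let $\pi_I=Q_I-Q_{I'}-Q_{I''}=\hat\Gamma_I-\hat\Gamma_{I'}-\hat\Gamma_{I''}$. The pairs $(y_I,\hat y)$ and $(y_{I'},y_{I''})$ have the same midpoint. Applying Lemma~\ref{lem:affine} with weight $\frac12$ to both pairs gives
\[
\|\Gamma(y_I)-\Gamma(y_{I'})-\Gamma(y_{I''})\|^2\le8\big(a(y_I)+a(y_{I'})+a(y_{I''})+e\big).
\]
Each node occurs in at most two such triples, so
\begin{equation}\label{eq:pi}
\sum_I\|\pi_I\|^2\le32\cA+16Ke+12\sum_I\|\xi_I\|^2\le56\cE.
\end{equation}
Also $Q_{\{t\}}-\tilde Q_t=\hat\Gamma_{\{t\}}-\hat\Gamma_{\{t-1\}}$, and $\Gamma$ is $1$-Lipschitz. Thus
\begin{equation}\label{eq:leaf}
\sum_t\|Q_{\{t\}}-\tilde Q_t\|^2\le3V/K^2+12\cE.
\end{equation}

\emph{Step 4: the displacements.} Let $S_j$ be the part of $S$ from level $j$. For a node $I$ of level $j<H$ with left child $I'$ and right child $I''$,
\begin{align*}
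\lambda\ip{o_{I''}}{Q_{I''}}&=j\big(\|Q_{I'}\|^2+\|Q_{I''}\|^2-\|Q_I-\pi_I\|^2\big)\\
&\le j\big(\|Q_{I'}\|^2+\|Q_{I''}\|^2\big)-\big(j-\tfrac12\big)\|Q_I\|^2+2H^2\|\pi_I\|^2.
\end{align*}
Summed over these nodes, the terms in $Q$ give $\sum_{j<H}(jS_{j+1}-(j-\frac12)S_j)\le-\frac12S+HS_H$. The additional displacement at the leaf $\{t\}$ contributes
\[
-2H\ip{\tilde Q_t}{Q_{\{t\}}}=H\big(\|Q_{\{t\}}-\tilde Q_t\|^2-\|Q_{\{t\}}\|^2-\|\tilde Q_t\|^2\big),
\]
and these terms cancel $HS_H$. With \eqref{eq:pi} and \eqref{eq:leaf},
\begin{equation}\label{eq:gain}
\sum_I\ip{d_I}{Q_I}\le\frac1\lambda\Big(-\frac{S+\tilde S}2+124H^2\cE+\frac{3HV}{K^2}\Big).
\end{equation}
The definition of $d_I$ also gives
\begin{equation}\label{eq:dnorm}
\sum_I\|d_I\|^2\le\frac{8H^2}{\lambda^2}(S+\tilde S).
\end{equation}
Since $\lambda\ge64H^2$, Young's inequality, \eqref{eq:xi} and \eqref{eq:dnorm} yield
\begin{align}
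\sum_I\Big(\frac12\|d_I\|^2-\ip{d_I}{\xi_I}\Big)&\le\sum_I\Big(\frac{\lambda\|d_I\|^2}{64H^2}+\frac{32H^2\|\xi_I\|^2}\lambda\Big)\le\frac{S+\tilde S}{8\lambda}+\frac{64H^2\cE}\lambda,\label{eq:young1}\\
-\frac12\ip{Q_R-\xi_R}{d}&\le\frac S{8\lambda}+\frac\cE{4\lambda}+\lambda\|d\|^2.\label{eq:young2}
\end{align}

\emph{Step 5: conclusion.} Insert \eqref{eq:gain}, \eqref{eq:young1} and \eqref{eq:young2} into \eqref{eq:step2}, and the result into \eqref{eq:step1}. The terms in $\cE$ total at most $200H^2\cE/\lambda=\cA/4+Ke/(2\theta)$. The coefficient of $V$ is $3H/(\lambda K^2)-\nu/4$, which is negative because $K^2\ge\theta/\nu$. Since $3Ke+Ke/(2\theta)\le\sigma$, we arrive at
\[
(H+1)\big(\Phi(x^+)-\Phi(\hat x)\big)+\frac\cA4+\frac{S+\tilde S}{4\lambda}\le\frac12\big(\Phi(x)-\Phi(\hat x)\big)+\lambda\|x-\hat x\|^2+\sigma.
\]
This proves \eqref{eq:localguarantee}. Taking $x=\hat x$ and using $\Phi(x^+)\ge\Phi(\hat x)-\Delta$, we also get
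\[
\cA+(S+\tilde S)/\lambda\le4(H+2)\Delta\le12H\Delta.
\]
By the convexity of $a$, every primal call has gap at most $e+\theta\cA\le13H\theta\Delta\le\delta$. By \eqref{eq:dnorm}, $\|d_I\|^2\le H\theta\Delta\le1$. So all calls have $\|x\|\le2$.

\emph{Step 6: the number of calls.} There are $2K=\cO(1+\sqrt{\theta/\nu})$ primal calls. The part of \eqref{eq:ystep} that involves $F$ is concave. One gradient of it at a point of $Y$ costs $H$ dual calls, all with $y\in Y$. Its gradient has Lipschitz constant $L_t=\sum_{I\ni t}|I|/(iK^2)$, and
\[
\sum_t\sqrt{L_t}\le\sum_I\frac{\sqrt{|I|}}K\sum_{i=1}^{|I|}\frac1{\sqrt i}\le2\sum_I\frac{|I|}K=2H.
\]
The rest of \eqref{eq:ystep} is known up to a constant and is $\frac\nu2$-strongly concave. By Theorem~\ref{thm:apg}, computing $\hat y,y_1,\dots,y_K$ takes $\cO(H(K+H/\sqrt\nu)\log(1/e))$ dual calls. Since $K=\cO(\nu^{-1/2})$, this is the stated bound. \qed

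\end{document}
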